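# ON SMOOTHING WAVELET COEFFICIENTS ONE LEVEL AT A TIME

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Most wavelet curve estimators treat each resolution level separately, and their theory assumes that the wavelet has at least as many vanishing moments, $r$, as the curve has derivatives, $s$. We ask what such level-wise estimators can achieve when the curve is smoother than this. We work in Gaussian white noise, with integrated squared error and any bounded, compactly supported orthonormal wavelet. For compactly supported curves the order $r$ does not limit the rate: one level-wise estimator, even with the Haar wavelet, attains the minimax rate over Besov balls of arbitrarily high smoothness. If each coefficient may draw on only $T$ neighbours on either side, and the primary resolution is at most $n^{1/(2s+1)}$, the best rate over a Sobolev ball with $s>r$ is $n^{-2s/(2s+1)}+(nT)^{-2r/(2r+1)}$. For infinitely smooth curves we find the exact cost of keeping levels apart. Over a closed, convex, bounded set of Schwartz functions whose $\epsilon$-entropy $H(\epsilon)$, in bits, varies regularly in $\log(1/\epsilon)$, and with primary resolution $n^{o(1)}$, the level-wise minimax risk is asymptotic to $H(n^{-1/2})/(rn)$. The lower bound comes from a formula expressing the risk of the detail levels as a Shannon capacity.

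KEY WORDS AND PHRASES. Block thresholding, channel capacity, metric entropy, minimax risk, moving average, saturation, vanishing moments, wavelets.

AMS SUBJECT CLASSIFICATION. Primary 62G05, Secondary 62G20, 62C20.

SHORT TITLE. Level-wise smoothing.

**1. Introduction.** A wavelet of order $r$ is usually compared with a kernel of order $r$. Fan, Hall, Martin and Patil (1993), working with a thresholded density estimator of primary resolution $p$, record the mean integrated squared error formula

$$n^{-1}p+p^{-2r}(1-2^{-2r})^{-1}\kappa^2\int (f^{(r)})^2, \tag{1.1}$$

where $\kappa$ depends only on the wavelet. No choice of $p$ makes this of smaller order than $n^{-2r/(2r+1)}$, however smooth $f$ may be. The estimator is said to saturate.

In their subsection 2.4 the same authors observe that the coefficients of a smooth curve change slowly along each level, and suggest replacing each empirical coefficient by the mean of the $2t+1$ nearest ones on its level. They leave the choice of $t$ open and turn to kernel methods. Their suggestion raises a more general question. If arbitrary operations are allowed within a level, but no information passes between levels, how well can a very smooth curve be estimated, and what part does $r$ play?

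We answer this in the Gaussian white noise model. For compactly supported curves of finite smoothness, saturation disappears, provided that the number of neighbours used grows like a power of $n$, which we identify. For convex classes of infinitely smooth, rapidly decreasing curves there is an unavoidable loss. If the entropy of the class is regularly varying of index $a$ in $\log(1/\epsilon)$, and $p=n^{o(1)}$, the best level-wise estimator is worse than the best unrestricted one by the factor $(\log_2 n)/(2ar)$, to first order. Thus the order of the wavelet governs efficiency, and no other feature of the wavelet matters.

Level-wise rules include SureShrink (Donoho and Johnstone 1995), block thresholding (Hall, Kerkyacharian and Picard 1998; Cai 1999; Cai and Zhou 2009), the neighbouring-coefficient rules of Cai and Silverman (2001), and empirical Bayes thresholding (Johnstone and Silverman 2005). The optimality results for these methods, when stated for classes of functions, take $s$ no larger than $r$. They use neighbours to decide how far to shrink a coefficient, whereas we use them to estimate its value. The closest earlier work on the limits of restricted wavelet rules is that of Cai (2008), who showed that term-by-term rules cannot adapt without loss, and quantified the pooling needed for adaptation. Cai and Low (2005) pool across levels to obtain local adaptation. We know of no earlier minimax theory for level-wise rules when $s>r$.

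Several of our tools are borrowed. Transforming a level a second time is the idea behind wavelet packets (Coifman and Wickerhauser 1992). Our adaptive estimator uses the approximation scheme of Birgé and Massart (2000). The links between cumulative risk, capacity and entropy are developed by Haussler and Opper (1997), Yang and Barron (1999), Guo, Shamai and Verdú (2005) and No and Weissman (2014). Our contribution there is to show that a sum over resolution levels behaves as a cumulative risk.

Section 2 treats rates, Section 3 treats exact constants, and Section 4 gives examples. Proofs are collected in Section 5.

**2. Level-wise estimators and saturation.**

*2.1. Summary.* Subsection 2.2 defines the estimators. Subsection 2.3 determines how many neighbours are needed when smoothness is known, and subsection 2.4 treats unknown and spatially inhomogeneous smoothness.

*2.2. Definitions.* Let $\phi$ and $\psi$ be bounded, compactly supported, real father and mother wavelets. For real $p\ge1$ and $p_k=p2^k$, the functions

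$$\phi_l(x)=p^{1/2}\phi(px+l),\qquad \psi_{kl}(x)=p_k^{1/2}\psi(p_kx+l),\qquad k\ge0,\ l\in\mathbb Z,$$

form an orthonormal basis of $L_2(\mathbb R)$. We assume that $\psi$ has order $r\ge1$:

$$\int x^j\psi=0\quad(0\le j<r),\qquad \kappa=(r!)^{-1}\int x^r\psi\ne0 .$$

The Haar wavelet has $r=1$.

We observe $dY=f\,dx+n^{-1/2}dW$ on the line, where $W$ is Brownian motion. The empirical coefficients $\hat b_l=\int\phi_l\,dY$ and $\hat b_{kl}=\int\psi_{kl}\,dY$ are independent and normal, with variance $n^{-1}$ and means $b_l=\int f\phi_l$ and $b_{kl}=\int f\psi_{kl}$. Call

$$\check f=\sum_l\check b_l\phi_l+\sum_{k\ge0}\sum_l\check b_{kl}\psi_{kl}$$

*level-wise* if the sequence $(\check b_l)_l$ is a measurable function of $(\hat b_l)_l$, and, for each $k$, the sequence $(\check b_{kl})_l$ is a measurable function of $(\hat b_{kl})_l$. These functions may be nonlinear and may vary with $k$ and $n$. The estimator has *window* $T$ if each $\check b_{kl}$ depends only on $\hat b_{k,l+m}$ for $|m|\le T$.

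Risk means $E\|\check f-f\|^2$, where $\|\cdot\|$ is the $L_2$ norm; the same symbol denotes the $\ell_2$ norm of a sequence. Write $f^{\rm Ft}$ for the Fourier transform of $f$, and put

$$\|f\|_s^2=(2\pi)^{-1}\int(1+\omega^2)^s|f^{\rm Ft}(\omega)|^2d\omega .$$

*2.3. Moving averages.* Let $\mathcal S(s,L)$ be the class of functions supported in $[0,1]$ with $\|f\|_s\le L$, where $s>r$. Let $M_t$ be the operator that replaces each term of a sequence by the mean of the $2t+1$ terms centred on it. Fix an integer $\nu\ge(s-r)/2$ and a number $\alpha$ with $1<\alpha<s/(s-r)$, and put

$$q_0=n^{1/(2s+1)},\qquad q_1=(nT)^{1/(2r+1)},\qquad t_k=\big\lfloor\min\{T/\nu,\ (p_k/q_0)^\alpha\}\big\rfloor .$$

Take $\check b_l=\hat b_l$ and, with $I$ the identity,

$$\check b_{k\cdot}=\{I-(I-M_{t_k})^\nu\}\,\hat b_{k\cdot}\quad\text{if }p_k\le q_1,\qquad \check b_{k\cdot}=0\quad\text{otherwise}. \tag{2.1}$$

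Finally, set to zero the coefficient of every basis function whose support misses $[0,1]$. This estimator has window $T$. The case $\nu=1$ is the average proposed by Fan et al., and larger $\nu$ iterates it as in Tukey's (1977) twicing.

THEOREM 1. *Let $s>r$ and $L>0$. For all sufficiently large $n$, all $1\le p\le q_0$ and all integers $T\ge1$, the minimax risk over $\mathcal S(s,L)$ among level-wise estimators with window $T$ lies between two positive constant multiples of*

$$n^{-2s/(2s+1)}+(nT)^{-2r/(2r+1)} .$$

*The constants do not depend on $n$, $p$ or $T$. The upper bound is attained by (2.1). It also holds for (2.1) in density estimation, for densities in $\mathcal S(s,L)$, when the empirical coefficients are sample means of the basis functions.*

The unrestricted minimax rate $n^{-2s/(2s+1)}$ is therefore attainable if and only if $T$ is at least of order $n^{(s-r)/\{r(2s+1)\}}$. Averaging improves both terms of (1.1): it reduces the second directly, and this allows a smaller $p$ in the first.

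*2.4. Spatial adaptation.* Let $\mathcal B(s,u,L)$ be the class of functions supported in $[0,1]$ whose norm in the Besov space $B^s_{u,\infty}(\mathbb R)$ is at most $L$. This is the usual function space, defined without reference to $\psi$. Values $u<2$ allow smoothness to vary sharply with location.

THEOREM 2. *Take $p=1$. There is a level-wise estimator, depending only on $n$ and the wavelet, whose maximum risk over $\mathcal B(s,u,L)$ is $O(n^{-2s/(2s+1)})$ for every $L>0$, $1\le u\le\infty$ and $s>\max(0,\,1/u-1/2)$.*

This is the minimax rate (Donoho and Johnstone 1998), and there is no upper limit on $s$. The estimator uses model selection on each level; we make no claim about its computational cost.

**3. The cost of keeping levels apart.** For a smooth curve, the coefficients on level $k$ are close to a scaled sample of $\kappa p_k^{-r}f^{(r)}$. Every fine level therefore poses the same problem, that of estimating $f^{(r)}$, with a signal-to-noise ratio that falls by the factor $4^r$ from one level to the next. A level-wise estimator must solve this problem afresh each time. We now add up the errors.

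For a class $\mathcal F$, let

$$\Delta_n(p)=\inf\sup_{f\in\mathcal F}E\sum_{k\ge0}\sum_l(\check b_{kl}-b_{kl})^2,$$

the infimum being over level-wise estimators. Define $\bar\Delta_n(p)$ in the same way when the primary resolution is $p2^U$. Here $U$ is uniform on $[0,1)$, independent of the data and known to the statistician, and the expectation includes $U$.

Let $\mathrm{Cap}(\gamma)$ be the supremum, over finitely supported priors on $\mathcal F$, of the mutual information in bits between $f$ and the observation $\gamma^{1/2}\kappa f^{(r)}dx+dW$.

THEOREM 3. *Suppose that $\sup_{f\in\mathcal F}\|f\|_s<\infty$ for some $s>r$, and that $np^{-2s}\to0$. Put $\gamma=np^{-2r}$. Then*

$$n\bar\Delta_n(p)=\{1+o(1)\}\,r^{-1}\,\mathrm{Cap}(\gamma)+o(1). \tag{3.1}$$

*Without randomization,*

$$\{c_1+o(1)\}\,\mathrm{Cap}(\gamma)-o(1)\le n\Delta_n(p)\le\{c_2+o(1)\}\,\mathrm{Cap}(\gamma)+o(1), \tag{3.2}$$

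*where $c_1=(\log4)/(4^r-1)$ and $c_2=4^rc_1$. If $\mathcal F$ is convex then $c_1$ may be replaced by $r^{-1}$ in the lower bound.*

Formula (3.1) needs no assumption on the shape of $\mathcal F$. The choice $p\asymp n^{1/(2r+1)}$ that minimizes (1.1) is covered when $s>r+\frac12$. Note also that $\mathrm{Cap}(\gamma)\le\gamma\kappa^2\sup\|f^{(r)}\|^2/\log4$. Substituting this crude bound into the right side of (3.2) gives the second term of (1.1), maximized over $\mathcal F$. The theorem says how much of that term can be removed.

We turn to the total risk. Let $R_n$ be the minimax risk over $\mathcal F$ among level-wise estimators, with nonrandom $p$, and let $R_n^*$ be the minimax risk among all estimators. Let $H(\epsilon)$ be the base 2 logarithm of the least number of $L_2$ balls of radius $\epsilon$, centred in $\mathcal F$, that cover $\mathcal F$. Say that $\mathcal F$ is *bounded in Schwartz space* if

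$$\sup_{f\in\mathcal F}\sup_x|x^if^{(j)}(x)|<\infty\quad\text{for all integers } i,j\ge0. \tag{3.3}$$

THEOREM 4. *Let $\mathcal F$ satisfy (3.3), be convex and closed in $L_2$, and have more than one element. Assume that $1\le p=n^{o(1)}$. Then for each $0<\delta<\frac12$ and all large $n$,*

$$(1-\delta)\,H(n^{-1/2+\delta})\le rnR_n\le(1+\delta)\,H(n^{-1/2-\delta}). \tag{3.4}$$

*If in addition $H(e^{-x})$ is regularly varying of index $a$ as $x\to\infty$, then*

$$R_n\sim\frac{H(n^{-1/2})}{rn},\qquad \frac{R_n}{R_n^*}\sim\frac{\log_2n}{2ar}. \tag{3.5}$$

The upper bound is attained by projecting each level onto an affine space that depends on $\mathcal F$. The lower bound holds for all level-wise rules. In words, the best such rule pays $1/(rn)$ for each bit needed to describe the curve to accuracy $n^{-1/2}$.

Some restriction on $p$ is needed. If $np^{-2r}\to0$ then the details can be discarded at a cost of $o(n^{-1})$, and the whole problem moves to the scaling coefficients. Our lower bounds are for Gaussian noise only. In density estimation the variances of the coefficients also carry information about $f$, and we do not claim (3.5) there. Nor do we determine the exact level-wise constant for a Sobolev ball.

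**4. Examples.**

*4.1. The Haar wavelet.* Here (1.1) gives the rate $n^{-2/3}$. By Theorem 1, the plain moving average ($\nu=1$) attains $n^{-4/5}$ when $s=2$ and $n^{-6/7}$ when $s=3$. Windows of order $n^{1/5}$ and $n^{2/7}$, respectively, are necessary and sufficient. For any $s>1$, no rule whose window is of order $\log n$ can improve on $(n\log n)^{-2/3}$.

*4.2. Mixtures.* Let $\mathcal F$ consist of all mixtures of $d+1$ given, distinct normal densities. Then $H(\epsilon)\sim d\log_2(1/\epsilon)$, so that $R_n^*\sim d/n$ and

$$R_n\sim d\,(\log_2n)/(2rn).$$

About $(\log_2n)/(2r)$ levels rise above the noise, and each must estimate the $d$ weights for itself.

*4.3. Infinite-dimensional classes.* Let $\mathcal F$ be the set of functions whose Hermite coefficients satisfy $\sum_m\exp(2cm^\beta)\theta_m^2\le1$, where $c,\beta>0$. Step (vi) below gives

$$H(\epsilon)\sim\sum_m\max\{0,\ \log_2(e^{-cm^\beta}/\epsilon)\},$$

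so $a=1+1/\beta$. For $\beta=1$ we obtain $R_n^*\sim(\log n)/(2cn)$ and $R_n\sim(\log n)^2/(8crn\log2)$.

**5. Proofs.** Step (i) gives bounds for a single level. Steps (ii) and (iii) prove Theorems 1 and 2, Steps (iv) and (v) prove Theorem 3, and Steps (vi) and (vii) prove Theorem 4. Generic positive constants $C$ and $c$ do not depend on $n$, $p$, $T$, the level, or the member $f$ of the class.

*Step (i). A single level.* For $q\ge1$ let $Q_qf$ be the sequence $\{q^{1/2}\int f(x)\psi(qx+l)\,dx\}_l$, so that $b_{k\cdot}=Q_{p_k}f$. Bessel's inequality gives $\|Q_qf\|\le\|f\|$.

Suppose that $f^{\rm Ft}$ vanishes outside $[-\pi q,\pi q]$. The terms of $Q_qf$ are then, up to scale, the Fourier coefficients on that interval of $f^{\rm Ft}(\omega)\overline{\psi^{\rm Ft}(\omega/q)}$. Hence, if $F$ is a symmetric moving average with transfer function $w$,

$$\|FQ_qf\|^2=(2\pi)^{-1}\int\big|f^{\rm Ft}(\omega)\,\psi^{\rm Ft}(\omega/q)\,w(\omega/q)\big|^2d\omega. \tag{5.1}$$

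The moment conditions imply that $|\psi^{\rm Ft}(\theta)|=|\kappa||\theta|^r\{1+O(\theta)\}$ as $\theta\to0$. Split a general $f$ into the parts with frequencies below and above $\pi q$. Applying (5.1) to the first part and Bessel's inequality to the second, we get

$$\|Q_qf\|\le Cq^{-\rho}\|f\|_\rho,\qquad0\le\rho\le r. \tag{5.2}$$

Next split $f=f_1+f_2$ at frequency $\zeta q$, where $\zeta$ is small. By (5.1),

$$\|Q_qf_1\|=\{1+O(\zeta)\}|\kappa|q^{-r}\|f_1^{(r)}\|.$$

For $s>r$, both $\|Q_qf_2\|$ and $q^{-r}\|f_2^{(r)}\|$ are at most $\zeta^{-s}q^{-s}\|f\|_s$. Put $V(f)=\kappa^2\|f^{(r)}\|^2$. Using the triangle inequality and squaring, we see that for each $0<\eta<1$ there is $C_\eta$ such that

$$\big|\,\|Q_qf\|^2-q^{-2r}V(f)\big|\le\eta\,q^{-2r}V(f)+C_\eta\,q^{-2s}\|f\|_s^2 \tag{5.3}$$

for all $f$ and all $q\ge1$.

*Step (ii). Proof of Theorem 1.*

*Upper bound.* The transfer function $a_t$ of $M_t$ satisfies

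$$|a_t|\le1,\qquad|1-a_t(\theta)|\le t^2\theta^2/2,\qquad(2\pi)^{-1}\int_{-\pi}^\pi a_t^2=(2t+1)^{-1}.$$

So $w=1-(1-a_t)^\nu$ satisfies $|w|\le2^\nu|a_t|$. Since $s-r\le2\nu$, it also satisfies $|1-w(\theta)|\le C|t\theta|^{s-r}$.

Consider the level with $p_k=q$ and $t_k=t$. The squared weights of the filter sum to at most $C/(t+1)$, and at most $Cq$ coefficients are retained. The total variance on this level is therefore at most $Cq/\{n(t+1)\}$.

If $t=0$ there is no bias. If $t\ge1$, split $f$ at frequency $\pi q$ and use (5.1) for the lower part. The squared bias is at most

$$C\int|f^{\rm Ft}(\omega)|^2|\omega/q|^{2r}|t\omega/q|^{2(s-r)}d\omega+Cq^{-2s}\le Cq^{-2s}t^{2(s-r)}.$$

The scaling coefficients and the levels with $p_k<q_0$ are unbiased, and contribute at most $Cq_0/n$. The levels with $q_0\le p_k\le q_1$ contribute at most

$$C\sum_k\Big[\frac{p_k}{n}\Big\{\frac1T+\Big(\frac{q_0}{p_k}\Big)^\alpha\Big\}+p_k^{-2s}\Big(\frac{p_k}{q_0}\Big)^{2\alpha(s-r)}\Big]\le C\Big(\frac{q_1}{nT}+\frac{q_0}n+q_0^{-2s}\Big),$$

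by the choice of $\alpha$. By (5.2), the omitted levels contribute at most $Cq_1^{-2r}$. These bounds sum to the required order.

In density estimation the biases are unchanged. The sample mean of a function $g$ has variance at most $n^{-1}\|g\|^2\sup f$, and $\sup f\le C\|f\|_s$. So the variance bounds persist.

*Lower bound.* The bound $cn^{-2s/(2s+1)}$ holds for all estimators (Donoho and Johnstone 1998). For the other term, fix a nonzero, infinitely differentiable $g\in\mathcal S(s,L)$, and choose $k$ with $q_1\le p_k<2q_1$. The coefficients of $g$ satisfy $|b_{kl}|\le Cp_k^{-r-1/2}$, by Taylor expansion, and $\sum_lb_{kl}^2\ge cp_k^{-2r}$ for large $n$, by (5.3).

For each $l$, the Kullback–Leibler divergence between the laws of $(\hat b_{k,l+m})_{|m|\le T}$ under $f=g$ and $f=-g$ is at most $CnTp_k^{-2r-1}\le C$. By the two-point bound, the mean squared error of $\check b_{kl}$, averaged over the two signs, is at least $cb_{kl}^2$. Summing over $l$ gives $cq_1^{-2r}$, as required.

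*Step (iii). Proof of Theorem 2.* For each $N\ge1$ take the Daubechies basis of order $N$, and retain those of its members whose supports meet $[0,1]$. There are at most $C_N2^j$ of these at scale $j$. For $J\ge0$, let $\mathcal M(N,J)$ be the finite family of spaces spanned by the retained scaling functions, all retained wavelets at scales below $J$, and at most

$$m_i=\lfloor2^J(i+1)^{-3}\rfloor$$

retained wavelets at scale $J+i$, for each $i\ge0$. The dimension of each space is at most $C_N2^J$. So is $\log\#\mathcal M(N,J)$, since scale $J+i$ contributes at most $C_Nm_i(i+1)$ to it.

Fix a class $\mathcal B(s,u,L)$. As the support is compact we may assume $u\le2$. Put $\tau=s+\frac12-\frac1u$, and fix $0<\rho<\min(r,\tau)$. We use two standard facts, valid for a sufficiently large fixed $N$ (Meyer 1992). First, the Daubechies coefficients of $f$ at scale $j$ have $\ell_u$ norm at most $C2^{-j\tau}$. Secondly, a sum of wavelets at scale $j$ has $\|\cdot\|_\rho$ norm at most $C2^{j\rho}$ times the $\ell_2$ norm of its coefficients.

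Keep the $m_i$ largest coefficients at scale $J+i$. The remainder at that scale has $\ell_2$ norm at most

$$C(m_i+1)^{1/2-1/u}\,2^{-(J+i)\tau}\le C2^{-Js}(i+1)^{3/2}2^{-i\tau}.$$

Summing over $i$, we find $S\in\mathcal M(N,J)$ and $g\in S$ with

$$\|f-g\|_\rho\le C2^{-J(s-\rho)}. \tag{5.4}$$

We need the following model selection theorem (Massart 2007, Theorem 4.2). Suppose a vector $b$ is observed in white noise of variance $n^{-1}$. Consider finitely many subspaces $S$, with weights $x_S\ge0$ such that $\sum e^{-x_S}\le2$. Least squares with penalty $2n^{-1}\{(\dim S)^{1/2}+(2x_S)^{1/2}\}^2$ has risk at most

$$C\min_S\{\mathrm{dist}(b,S)^2+n^{-1}(\dim S+x_S+1)\},$$

where $C$ is absolute.

Apply this on each level $k\le(\log n)^2$. The candidate spaces are $Q_{p_k}S$, for $S\in\mathcal M(N,J)$ and $N,J\le n$, with weights $\log\#\mathcal M(N,J)+N+J$. Include also, with weight 1, the space of all sequences supported on those $l$ for which the support of $\psi_{kl}$ meets $[0,1]$. Set the higher levels to zero, and keep the empirical scaling coefficients whose basis functions meet $[0,1]$. This estimator is level-wise and does not depend on the class.

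With $q_0=n^{1/(2s+1)}$, the extra space shows that the levels with $p_k\le q_0$ contribute at most $Cq_0/n$. For $p_k>q_0$, let $J\ge0$ be least such that $2^J\ge q_0(q_0/p_k)^{\rho/(2s)}$. By (5.2) and (5.4), the risk on level $k$ is at most

$$C\{p_k^{-2\rho}2^{-2J(s-\rho)}+n^{-1}2^J\}\le C\{q_0^{-2s}(q_0/p_k)^\rho+n^{-1}q_0(q_0/p_k)^{\rho/(2s)}+n^{-1}\}.$$

These terms sum to $O\{q_0/n+(\log n)^2/n\}$. Since $\|f\|_\rho\le C$, (5.2) shows that the omitted levels contribute $o(n^{-1})$. This proves Theorem 2.

*Step (iv). Comparison of Bayes risks.* Fix a finitely supported prior $\pi$, and let $A$ and $G$ be nonnegative quadratic forms on the span of its support. The form $G$ determines a Gaussian shift experiment, in which the Kullback–Leibler divergence between $f$ and $f'$ is $G(f-f')/2$. Observing two such experiments independently amounts to adding their forms.

Let $\mathcal R(A,G)$ be the Bayes risk in this experiment for the loss $A(\check f-f)$. The posterior mean is optimal for every $A$. Hence $\mathcal R$ is linear and increasing in $A$, and it is decreasing in $G$.

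We claim that if a nonnegative form $B$ satisfies $B(f-f')\le b$ for all $f,f'$ in the support of $\pi$, then

$$\mathcal R(B,G)\le b/2,\qquad\mathcal R(A,G+B)\ge e^{-b/2}\,\mathcal R(A,G). \tag{5.5}$$

Let $P_f$ be the density of the observation in experiment $G$, and put $P_\pi=\sum\pi_fP_f$. A variance is half the expected squared difference of two independent copies, so

$$\mathcal R(A,G)=\tfrac12\sum_{f,f'}\pi_f\pi_{f'}A(f-f')\int\frac{P_f(y)P_{f'}(y)}{P_\pi(y)}\,dy.$$

The first inequality in (5.5) follows.

Now add the experiment $B$, with densities $Z_f$. The integrand above is multiplied by $\int Z_fZ_{f'}/\bar Z_y$, where $\bar Z_y$ is the mixture of these densities under the posterior given $y$. By Jensen's inequality this factor is at least

$$\exp\{\mathrm{KL}(Z_f,\bar Z_y)-\mathrm{KL}(Z_f,Z_{f'})\}\ge e^{-b/2},$$

which proves the second inequality.

Put $e_\pi(\gamma)=\mathcal R(V,\gamma V)$, a nonincreasing function of $\gamma$, and define

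$$\gamma_q=nq^{-2r},\qquad A_q(f)=n\|Q_qf\|^2,\qquad B_q(f)=C_\eta nq^{-2s}\|f\|_s^2.$$

The Bayes risk on the level of resolution $q$, using only the data on that level, is $n^{-1}\mathcal R(A_q,A_q)$. Inequality (5.3) says that

$$(1-\eta)\gamma_qV\le A_q+B_q,\qquad A_q\le(1+\eta)\gamma_qV+B_q .$$

For priors on $\mathcal F$, (5.5) applies to $B_q$ with $b=b_q=C'_\eta nq^{-2s}$. Therefore

$$\begin{aligned}\mathcal R(A_q,A_q)&\le e^{b_q/2}\,\mathcal R(A_q,A_q+B_q)\\&\le e^{b_q/2}\big[(1+\eta)\gamma_q\,e_\pi\{(1-\eta)\gamma_q\}+b_q/2\big],\\[4pt]\mathcal R(A_q,A_q)&\ge\mathcal R\{A_q,(1+\eta)\gamma_qV+B_q\}\\&\ge e^{-b_q/2}(1-\eta)\gamma_q\,e_\pi\{(1+\eta)\gamma_q\}-b_q/2.\end{aligned} \tag{5.6}$$

*Step (v). Proof of Theorem 3.* First we show that $\Delta_n(p)$ and $\bar\Delta_n(p)$ equal the suprema, over finitely supported priors, of the corresponding level-wise Bayes risks.

By (5.2) and projection, we may confine the estimate on level $k$ to a ball of radius $Cp_k^{-r}$. Such rules form a closed, bounded, convex, and hence weakly compact, subset of a Hilbert space. That space is the direct sum over $k$ of the spaces of $\ell_2$-valued functions of the level $k$ data (and of $U$, if present) that are square integrable when $f=0$. The law of the data under any $f$ is equivalent to that under $f=0$. So each risk is convex and, by dominated convergence, norm continuous; it is thus weakly lower semicontinuous. The risk is affine in the prior, and the minimax theorem of K. Fan (1953) gives the assertion.

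Define

$$\Sigma_\pi(\gamma)=\sum_{k\ge0}4^{-rk}\gamma\,e_\pi(4^{-rk}\gamma).$$

Sum (5.6) over $q=p_k$, noting that $\sum_kb_{p_k}=O(np^{-2s})\to0$. We find that $n$ times the Bayes risk lies between

$$\{1-o(1)\}\frac{1-\eta}{1+\eta}\Sigma_\pi\{(1+\eta)\gamma\}-o(1)\quad\text{and}\quad\{1+o(1)\}\frac{1+\eta}{1-\eta}\Sigma_\pi\{(1-\eta)\gamma\}+o(1), \tag{5.7}$$

uniformly in $\pi$. For primary resolution $p2^U$ the same holds, uniformly in $U$, with $4^{-rU}\gamma$ in place of $\gamma$.

Let $I_\pi(\gamma)$ be the mutual information appearing in the definition of $\mathrm{Cap}(\gamma)$. Guo, Shamai and Verdú (2005) proved that the derivative of mutual information, in nats, with respect to signal-to-noise ratio is half the minimum mean squared error. In our units,

$$I_\pi(\gamma)=(\log4)^{-1}\int_0^\gamma e_\pi(x)\,dx. \tag{5.8}$$

The substitution $x=4^{-rv}\gamma$ now gives

$$\int_0^1\Sigma_\pi(4^{-rv}\gamma)\,dv=\int_0^\infty4^{-rv}\gamma\,e_\pi(4^{-rv}\gamma)\,dv=r^{-1}I_\pi(\gamma). \tag{5.9}$$

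Average (5.7) over $U$, use (5.9) and the fact that $I_\pi$ is increasing, and take the supremum over $\pi$. Letting $\eta\to0$ gives (3.1).

Since $e_\pi$ is nonincreasing,

$$(4^r-1)^{-1}\int_x^{4^rx}e_\pi\le x\,e_\pi(x)\le(1-4^{-r})^{-1}\int_{4^{-r}x}^xe_\pi .$$

Summing over $x=4^{-rk}\gamma$ gives $c_1I_\pi\le\Sigma_\pi\le c_2I_\pi$, and (3.2) follows from (5.7).

Finally, let $\mathcal F$ be convex. Shrinking $\pi$ towards a point of $\mathcal F$ by a factor $\lambda\le1$ produces another prior on $\mathcal F$, and changes $e_\pi(x)$ to $\lambda^2e_\pi(\lambda^2x)$. It therefore changes $\Sigma_\pi(x)$ to $\Sigma_\pi(\lambda^2x)$. Apply the lower bound in (5.7) to the shrunken prior with $\lambda=2^{-rv}$, and average over $0\le v\le1$. By (5.9), this yields the constant $r^{-1}$.

*Step (vi). Entropy, capacity and linear approximation.* Assume the conditions of Theorem 4. For nonincreasing functions of $\epsilon$, write $F_1\approx F_2$ if, for each $\delta>0$ and all small $\epsilon$,

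$$F_1(\epsilon)\le(1+\delta)F_2(\epsilon^{1+\delta})\quad\text{and}\quad F_2(\epsilon)\le(1+\delta)F_1(\epsilon^{1+\delta}).$$

This relation is transitive. It implies $F_1\sim F_2$ when either function is regularly varying in $\log(1/\epsilon)$.

*Change of norm.* Let $g$ be a difference of two members of $\mathcal F$, and let $0<\delta<1$. Interpolation between $L_2$ and a high Sobolev norm gives $\|g\|_r\le C\|g\|^{1-\delta}$.

For a bound in the other direction, note that $v(\omega)=\omega^rg^{\rm Ft}(\omega)$ also ranges over a bounded set in Schwartz space. By Taylor's theorem at the origin, the Sobolev inequality and interpolation,

$$\sup|g^{\rm Ft}|\le\sup|v^{(r)}|\le C\|v\|_{r+1}\le C\|v\|^{1-\delta}.$$

Use this for $|\omega|\le1$, and $|g^{\rm Ft}|\le|v|$ elsewhere, to get $\|g\|\le C\|g^{(r)}\|^{1-\delta}$.

Hence the entropies of $\mathcal F$ in the three norms $\|\cdot\|$, $\|\cdot\|_r$ and $V^{1/2}$ are related by $\approx$. Each is $O(\epsilon^{-\delta})$ for every $\delta>0$, because (3.3) makes Hermite coefficients decay uniformly faster than any power. Each is at least $\log_2(c/\epsilon)$, because $\mathcal F$ contains a segment.

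*Capacity.* Let $H_V$ be the entropy in the norm $V^{1/2}$. Mutual information is at most the largest Kullback–Leibler divergence from the law under $f\in\mathcal F$ to any one fixed law. Taking that law to be the uniform mixture over an $\epsilon$-net gives $\mathrm{Cap}(\epsilon^{-2})\le H_V(\epsilon)+1$.

Conversely, take the uniform prior on $2^{H_V(\epsilon)}$ points that are $\epsilon$-separated, and put $\gamma=\epsilon^{-2-2\delta}$. Maximum likelihood identifies the true point with error probability at most $2^{H_V(\epsilon)}\exp(-\epsilon^{-2\delta}/8)$, which tends to zero. Fano's inequality gives $\mathrm{Cap}(\gamma)\ge\{1-o(1)\}H_V(\epsilon)$.

The same argument applies to the capacity $\mathrm{Cap}_0$, defined with $f$ in place of $\kappa f^{(r)}$. Thus

$$\mathrm{Cap}(\epsilon^{-2})\approx\mathrm{Cap}_0(\epsilon^{-2})\approx H(\epsilon). \tag{5.10}$$

*Linear approximation.* We use a greedy construction and a volume comparison, as in Binev et al. (2011) and Li and Siegel (2024). Work in the norm $\|\cdot\|_r$, in which $\mathcal F$ is compact, and let $H_r$ denote entropy in this norm. The argument applies equally to $\|\cdot\|$.

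Choose $f_0\in\mathcal F$. Let $\mathcal A_m$ be the affine hull of $f_0,\dots,f_m$, where $f_m\in\mathcal F$ is a point farthest from $\mathcal A_{m-1}$, at distance $\sigma_m$ say. Then $\sigma_m$ is nonincreasing, and all of $\mathcal F$ lies within $\sigma_{m+1}$ of $\mathcal A_m$. Put

$$D(\epsilon)=\#\{m:\sigma_m>\epsilon\},\qquad\Lambda(\epsilon)=\sum_{m\le D(\epsilon)}\log_2(\sigma_m/\epsilon).$$

The simplex with vertices $f_0,\dots,f_m$ lies in $\mathcal F$ and has volume $\sigma_1\cdots\sigma_m/m!$. A ball of radius $\epsilon$ covers at most $(2\epsilon)^m$ of this volume. So

$$H_r(\epsilon)\ge\sum_{j\le m}\log_2\{\sigma_j/(2m\epsilon)\}. \tag{5.11}$$

For any fixed $K>0$ we have $H_r(m^{-K})\le m$ when $m$ is large, and then (5.11) gives $\sigma_m\le4m^{1-K}$. Hence $D(\epsilon)=O(\epsilon^{-\delta})$ for every $\delta>0$.

Now take $m=D(\epsilon)$. By (5.11), $\Lambda(\epsilon)\le H_r\{\epsilon/(2m)\}$. In the other direction, orthonormalize $f_1-f_0,\dots,f_m-f_0$ in order. For $f\in\mathcal F$, the $j$th coordinate of $f-f_0$ is at most $\sigma_j$ in absolute value. Divide the resulting box into cubes of side $\epsilon m^{-1/2}$. Two members of $\mathcal F$ with coordinates in the same cube are within $3\epsilon$ of each other, so $H_r(3\epsilon)\le\Lambda\{\epsilon/(3m^{1/2})\}$. Therefore

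$$\Lambda\approx H. \tag{5.12}$$

Directly from the definitions, we also have

$$D(\epsilon)\,\delta\log_2(1/\epsilon)\le\Lambda(\epsilon^{1+\delta})-\Lambda(\epsilon). \tag{5.13}$$

For the class in subsection 4.3, the construction in $L_2$ starting from $f_0=0$ selects the semi-axes of the ellipsoid. This gives the entropy stated there.

*Step (vii). Proof of Theorem 4.*

*Lower bound in (3.4).* Fix a small $\delta'>0$. For large $n$ some $p_k$ lies in $[n^{\delta'},2n^{\delta'})$, and $R_n\ge\Delta_n(p_k)$. Theorem 3 applies with primary resolution $p_k$ and any $s>\max\{r,1/(2\delta')\}$. By convexity,

$$rnR_n\ge\{1-o(1)\}\,\mathrm{Cap}(4^{-r}n^{1-2r\delta'})-o(1).$$

The claim follows from (5.10) when $\delta'$ is small enough relative to $\delta$.

*Upper bound in (3.4).* Put $\epsilon=n^{-1/2-\delta}$. On level $k$, project the data orthogonally onto the affine space $Q_{p_k}\mathcal A_m$, with $m=D(\epsilon p_k^r)$. The variance is at most $m/n$. By (5.2), the squared bias is at most

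$$Cp_k^{-2r}\sigma_{m+1}^2\le C\min(\epsilon^2,p_k^{-2r}).$$

Treat the scaling coefficients in the same way, with $m=D(\epsilon)$; their squared bias is at most $\epsilon^2$. The squared biases sum to $O(\epsilon^2\log n)=o(n^{-1})$. Since $p\ge1$,

$$\sum_{k\ge0}D(\epsilon p_k^r)\le\sum_{m\le D(\epsilon)}\{1+r^{-1}\log_2(\sigma_m/\epsilon)\}=D(\epsilon)+r^{-1}\Lambda(\epsilon).$$

Using (5.13), we obtain

$$nR_n\le2D(\epsilon)+r^{-1}\Lambda(\epsilon)+o(1)\le\{r^{-1}+o(1)\}\Lambda(\epsilon^{1+\delta}).$$

As $\delta$ is arbitrary, (5.12) completes the proof of (3.4).

*Proof of (3.5).* The first assertion follows from (3.4) and regular variation. For the second, put $H_n=H(n^{-1/2})$ and $\ell_n=\frac12\log_2n$. It suffices to show that $nR_n^*\sim aH_n/\ell_n$. Note that $H_n/\ell_n$ is bounded away from zero, so $a\ge1$.

With $\epsilon$ as above, projecting the whole observation onto $\mathcal A_{D(\epsilon)}$ gives $nR_n^*\le D(\epsilon)+o(1)$. By (5.12), (5.13) and regular variation,

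$$\limsup_{n\to\infty}nR_n^*\ell_n/H_n\le(1+2\delta)^{a-1}\{(1+\delta)^a-1\}/\delta .$$

For the reverse inequality, let $e^0_\pi(x)$ be the Bayes risk for estimating $f$ from $x^{1/2}f\,dt+dW$. For $x\le n$, shrinking the prior by the factor $(x/n)^{1/2}$ shows that $x\,e^0_\pi(x)\le nR_n^*$. Integrate $e_\pi^0$ over $n^{1-\delta}\le x\le n$, use the version of (5.8) for this experiment, and take the supremum over $\pi$. This gives

$$\mathrm{Cap}_0(n)-\mathrm{Cap}_0(n^{1-\delta})\le\delta\,\ell_n\,nR_n^* .$$

By (5.10) and regular variation,

$$\liminf_{n\to\infty}nR_n^*\ell_n/H_n\ge\{1-(1-\delta)^a\}/\delta .$$

Both bounds tend to $a$ as $\delta\to0$, and the theorem is proved.
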